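\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\theoremstyle{definition}
\newtheorem{myremark}{Remark}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\tr}{tr}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}

\title{A short proof of consistency for a small area model with correlated measurement and sampling errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When one survey supplies both the response and the covariate of a small area model, their errors are correlated. For this situation, Berg and Mosaferi estimate the regression coefficients by moments and the between-area variance by a profile likelihood, and they state that both estimators are consistent. We give a short, self-contained proof of both statements. One fourth-moment inequality settles the regression coefficients. The result for the variance follows from integrating the score, with no Taylor expansion and no appeal to likelihood theory. The proof needs neither their condition on mixed moments nor their condition on derivatives of the score. It allows any fixed number of covariates, singular error covariance matrices, and a between-area variance of zero.
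\end{abstract}

\section{Introduction}

Small area procedures based on the model of \citet{fay} improve imprecise survey estimates by regressing them on covariates. Often the best covariate is itself a survey estimate. \citet{yl} treats such a covariate as a fixed quantity measured with error, and \citet{ybarra} lets that error be correlated with the sampling error in the response. \citet{berg} uses the correlated model to predict soil erosion in Iowa counties from estimated runoff.

The main theoretical result of \citet{berg} is the consistency of the parameter estimators for a single covariate. It has two parts. Their Theorem 1 concerns the regression coefficients. Its proof splits the sample moments into fixed, linear, and quadratic pieces, verifies a law of large numbers for each random piece with the help of a list of mixed-moment conditions, and then evaluates explicit formulas for the intercept and slope. Their Theorem 2 concerns the between-area variance. Its proof takes from likelihood theory the consistency of the estimator that uses the true coefficients, and transfers it by a Taylor expansion under a further condition on derivatives.

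Both estimators belong to well-studied families. \citet{fuller} develops moment estimators corrected for measurement error. \citet{gong} studies likelihoods in which a nuisance parameter is replaced by an estimate, for identically distributed observations. \citet{wald} proves consistency by comparing likelihood values under a one-sided integrability condition, and \citet{bucher} gives general consistency theorems for fixed designs.

We prove both theorems directly, under fewer assumptions. We collect the data for an area in one normal vector, so that a single inequality bounds the variances of all the sample moments. This proves Theorem 1. The same inequality controls the integrated error of the score, which leads to Theorem 2. The individual devices are classical. Chebyshev's inequality is the usual tool for moment estimators, the comparison of likelihood values follows \citet{wald}, and controlling a random function by the integral of its derivative is standard in estimation theory \citep{ibragimov}. Our contribution is to arrange them so that no general consistency theorem is needed.

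Section 2 defines the model and the estimators, and Section 3 compares the two proofs. Appendix A contains the theorems and their complete proofs. Appendix B gives an example concerning the hypotheses.

\section{Model and Estimators}

For areas $i=1,2,\ldots$, let $\bm{x}_i\in\mathbb{R}^p$ be fixed and unobserved. For $i\le n$, we observe
\begin{align}\label{model}
Y_i=\beta_0+\bm{x}_i'\bm{\beta}_1+b_i+e_i,\qquad \bm{W}_i=\bm{x}_i+\bm{u}_i,
\end{align}
where all of the $b_i\sim N(0,\sigma_b^2)$ and $(\bm{u}_i',e_i)'\sim N(\bm{0},\bm{\Psi}_i)$ are mutually independent. Here $\sigma_b^2\ge0$, and
\begin{align*}
\bm{\Psi}_i=\begin{pmatrix}\bm{\Psi}_{uui}&\bm{\Psi}_{uei}\\ \bm{\Psi}_{uei}'&\psi_{eei}\end{pmatrix}
\end{align*}
is known and positive semidefinite. We write $\ave$ for $n^{-1}\sum_{i=1}^n$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the spectral norm. Put
\begin{align*}
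\bm{\beta}=(\beta_0,\bm{\beta}_1')',\qquad \bm{w}_i=(1,\bm{W}_i')',\qquad \bm{Z}_i=(1,\bm{W}_i',Y_i)'.
\end{align*}

\subsection{Estimation of the Regression Coefficients}

In matrix form, the moment estimator of \citet{berg} is $\hat{\bm{\beta}}=\bm{M}_n^{-1}\bm{r}_n$, where
\begin{align*}
\bm{M}_n=\ave\left\{\bm{w}_i\bm{w}_i'-\begin{pmatrix}0&\bm{0}'\\ \bm{0}&\bm{\Psi}_{uui}\end{pmatrix}\right\},\qquad
\bm{r}_n=\ave\left\{\bm{w}_iY_i-\begin{pmatrix}0\\ \bm{\Psi}_{uei}\end{pmatrix}\right\}.
\end{align*}
If $\bm{M}_n$ is singular, set $\hat{\bm{\beta}}=\bm{0}$. The subtracted terms are the covariances of the factors that precede them, so
\begin{align}\label{means}
E[\bm{M}_n]=\bm{\Gamma}_n:=\ave\{(1,\bm{x}_i')'(1,\bm{x}_i')\},\qquad E[\bm{r}_n]=\bm{\Gamma}_n\bm{\beta}.
\end{align}
Theorem 1 in Appendix A shows that $\hat{\bm{\beta}}$ is consistent if $\bm{\Gamma}_n$ has a nonsingular limit and $\ave\{\tr\bm{\Psi}_i\}$ has a finite limit.

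\begin{myremark}
These two conditions are weaker than assumptions A.1--A.5 of \citet{berg}, where $p=1$. Their A.1 and A.2 require $\ave\{x_i\}\to\mu_x$ and $\ave\{x_i^2\}\to\delta_x^2$, and A.5 requires $\delta_x^2-\mu_x^2\ne0$. Together these give the first condition. Their A.3 requires the entries of $\ave\{\bm{\Psi}_i\}$ to have finite positive limits, which gives the second. We do not use A.4, the list of mixed-moment conditions.
\end{myremark}

\subsection{Estimation of the Between-Area Variance}

Let $\bm{a}=(-\bm{\beta}',1)'$ and $\bm{c}=(-\bm{\beta}_1',1)'$. Define the residual and its error variance by
\begin{align*}
v_i=\bm{a}'\bm{Z}_i=b_i+e_i-\bm{\beta}_1'\bm{u}_i,\qquad d_i=\bm{c}'\bm{\Psi}_i\bm{c},
\end{align*}
so that $E[v_i^2]=\sigma_b^2+d_i$. A hat on $\bm{a}$, $\bm{c}$, $v_i$, or $d_i$ means that $\hat{\bm{\beta}}$ replaces $\bm{\beta}$. Both $d_i$ and $\hat d_i$ are nonnegative. Maximizing the profile likelihood of \citet{berg} is the same as minimizing
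\begin{align*}
Q_n(s)=\ave\left\{\log(s+\hat d_i)+\frac{\hat v_i^2}{s+\hat d_i}\right\},\qquad s\ge0.
\end{align*}
If some $\hat d_i$ is zero, we define $Q_n(0)$ as the limit from the right, which is then infinite. A minimizer exists by continuity, because $Q_n(s)\ge\log s$. Let $\hat\sigma_b^2$ be any measurable minimizer. Theorem 2 in Appendix A shows that $\hat\sigma_b^2$ is consistent under the same two conditions.

\begin{myremark}
Theorem 2 of \citet{berg} assumes that the partial derivatives of the score are $O_p(1)$ at each parameter value. Its statement does not repeat A.1--A.5, but its proof uses Theorem 1, so we read those assumptions as being in force. Appendix B shows that the derivative condition alone would not suffice. Our proof does not use the derivative condition.
\end{myremark}

\section{Discussion}

For the regression coefficients, inequality (\ref{fourth}) replaces the decomposition of the sample moments, the separate laws of large numbers, and assumption A.4. The proof takes two short paragraphs and is the same for every $p$.

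For the variance, the argument of \citet{berg} leaves three points open. Consistency with known coefficients is quoted, not verified. The maximizer is taken to be a root of the score, although it can lie on the boundary. Finally, the expansion is divided by a derivative at a random point, while the hypothesis supplies only upper bounds at fixed points. Integrating the score avoids all three points. It requires no second estimator, second derivative of the likelihood, or compactness argument.

Normality enters only through (\ref{fourth}) and the bounded density in Step 2 of the proof of Theorem 2. Keep the independence, means, and variances in (\ref{model}), and write $\bm{\xi}_i=(\bm{u}_i',e_i,b_i)'$. Both proofs remain valid, with other constants, if $E|\bm{\xi}_i|^4\le C(E|\bm{\xi}_i|^2)^2$ for a fixed $C$ and, when $\sigma_b^2>0$, the $b_i$ have a common bounded density. This covers the $t_{(5)}$ and $\chi^2_{(3)}$ distributions simulated in \citet{berg}, but not the $t_{(3)}$ distribution.

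\section*{Appendix A: Consistency of the Estimators}

{\it Theorem 1:} In model (\ref{model}), suppose that
\begin{itemize}
\item[C.1] $\bm{\Gamma}_n$ converges to a nonsingular matrix $\bm{\Gamma}$;
\item[C.2] $\ave\{\tr\bm{\Psi}_i\}$ converges to a finite limit.
\end{itemize}
Then $\hat{\bm{\beta}}\pto\bm{\beta}$.

\medskip
\noindent{\it Proof:} Let $m_i=E|\bm{Z}_i|^2$. The average $\ave\{m_i\}=\tr\bm{\Gamma}_n+\bm{\beta}'\bm{\Gamma}_n\bm{\beta}+\sigma_b^2+\ave\{\tr\bm{\Psi}_i\}$ converges. Hence $m_n/n\to0$, and so $\max_{i\le n}m_i/n\to0$. A normal variable $X$ with any mean satisfies $E[X^4]\le3(E[X^2])^2$. By the Cauchy--Schwarz inequality, $E|\bm{Z}_i|^4=\sum_{j,k}E[Z_{ij}^2Z_{ik}^2]\le3m_i^2$. Therefore
\begin{align}\label{fourth}
\gamma_n:=\frac1{n^2}\sum_{i=1}^nE|\bm{Z}_i|^4\le3\,\frac{\max_{i\le n}m_i}{n}\,\ave\{m_i\}\to0.
\end{align}

Up to an additive constant, each entry of $\bm{M}_n$ and $\bm{r}_n$ has the form $\ave\{Z_{ij}Z_{ik}\}$, so its variance is at most $\gamma_n$. Chebyshev's inequality and (\ref{means}) give $\bm{M}_n\pto\bm{\Gamma}$ and $\bm{r}_n\pto\bm{\Gamma}\bm{\beta}$. Thus $\hat{\bm{\beta}}\pto\bm{\Gamma}^{-1}\bm{\Gamma}\bm{\beta}=\bm{\beta}$. \qed

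\bigskip
\noindent{\it Theorem 2:} Under C.1 and C.2, $\hat\sigma_b^2\pto\sigma_b^2$.

\medskip
\noindent{\it Proof:} For $s>0$, the derivative of $Q_n$ is
\begin{align*}
\hat T_n(s)=\ave\left\{\frac1{s+\hat d_i}-\frac{\hat v_i^2}{(s+\hat d_i)^2}\right\}.
\end{align*}
Let $T_n(s)$ be the same expression without hats. Its mean,
\begin{align*}
g_n(s)=(s-\sigma_b^2)\ave\{(s+d_i)^{-2}\},
\end{align*}
has the sign of $s-\sigma_b^2$. We compare $\hat T_n$ with $g_n$ away from zero, bound it above near zero, and integrate.

\medskip
\noindent{\it Step 1: For each $\eta>0$, $R_n(\eta):=\int_\eta^\infty|\hat T_n(s)-g_n(s)|\,ds\pto0$.}

By independence, $\mathrm{Var}(T_n(s))\le s^{-4}n^{-2}\sum_{i=1}^nE[v_i^4]\le s^{-4}|\bm{a}|^4\gamma_n$. Hence
\begin{align*}
E\int_\eta^\infty|T_n(s)-g_n(s)|\,ds\le|\bm{a}|^2\gamma_n^{1/2}/\eta\to0.
\end{align*}
By Theorem 1, $\Delta_n:=\|\hat{\bm{a}}\hat{\bm{a}}'-\bm{a}\bm{a}'\|\pto0$. We have $|\hat v_i^2-v_i^2|\le\Delta_n|\bm{Z}_i|^2$ and, because $\bm{c}$ is a subvector of $\bm{a}$, $|\hat d_i-d_i|\le\Delta_n\tr\bm{\Psi}_i\le\Delta_nm_i$. Any $t,\hat t\ge s$ satisfy $|1/\hat t-1/t|\le|\hat t-t|/s^2$ and $|1/\hat t^{\,2}-1/t^2|\le2|\hat t-t|/(s^2t)$. Thus, for all $s\ge\eta$,
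\begin{align*}
|\hat T_n(s)-T_n(s)|\le\frac{\Delta_n}{s^2}\ave\left\{m_i+|\bm{Z}_i|^2+\frac{2m_iv_i^2}{\eta+d_i}\right\}.
\end{align*}
The last average has mean at most $(4+2\sigma_b^2/\eta)\ave\{m_i\}$, so it is $O_p(1)$. Integrating over $s\ge\eta$ completes the step.

\medskip
\noindent{\it Step 2: If $\sigma_b^2>0$, then $\hat T_n(s)\le K_ns^{-3/4}$ for all $s>0$, where $K_n:=\ave\{|\hat v_i|^{-1/2}\}=O_p(1)$.}

The inequality follows term by term from $1-y\le y^{-1/4}$ with $y=\hat v_i^2/(s+\hat d_i)$, where a negative power of zero is read as $\infty$. To bound $K_n$, condition on all of the $(\bm{u}_j,e_j)$, which fixes $\bm{M}_n$ and the $\bm{w}_j$. If $\bm{M}_n$ is nonsingular, then $\hat v_i=Y_i-\bm{w}_i'\bm{M}_n^{-1}\bm{r}_n$ is an affine function of $b_1,\ldots,b_n$. The coefficient of $b_i$ is $1-h_i$, where $h_i=n^{-1}\bm{w}_i'\bm{M}_n^{-1}\bm{w}_i$. By (\ref{fourth}) and $\bm{M}_n\pto\bm{\Gamma}$,
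\begin{align*}
\max_{i\le n}|h_i|\le\|\bm{M}_n^{-1}\|\Big(n^{-2}\sum_{i=1}^n|\bm{Z}_i|^4\Big)^{1/2}\pto0.
\end{align*}
So, with probability tending to one, every $\hat v_i$ is conditionally normal with standard deviation at least $\sigma_b/2$, and hence with density at most $1/\sigma_b$. On that event, the conditional mean of $K_n$ is at most $1+\sigma_b^{-1}\int_{-1}^1|v|^{-1/2}dv=1+4/\sigma_b$. Markov's inequality gives $K_n=O_p(1)$.

\medskip
\noindent{\it Step 3: Location of the minimizer.}

Let $D=\sup_n\ave\{d_i\}$, which is finite by C.2. Jensen's inequality gives $\ave\{(s+d_i)^{-2}\}\ge(s+D)^{-2}$. Fix $\epsilon>0$, and put $\kappa=\epsilon^2/(\sigma_b^2+2\epsilon+D)^2$. Then $|g_n(s)|\ge\kappa/\epsilon$ whenever $s>0$ and $\epsilon\le|s-\sigma_b^2|\le2\epsilon$.

If $\hat\sigma_b^2\ge\sigma_b^2+2\epsilon$, then
\begin{align*}
0\ge Q_n(\hat\sigma_b^2)-Q_n(\sigma_b^2+\epsilon)=\int_{\sigma_b^2+\epsilon}^{\hat\sigma_b^2}\hat T_n(s)\,ds\ge\kappa-R_n(\epsilon).
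\end{align*}
By Step 1, this event has probability tending to zero. The theorem follows if $\sigma_b^2=0$.

If $\sigma_b^2>0$, we may assume $3\epsilon\le\sigma_b^2$. Let $0<\eta\le\epsilon$, and suppose that $\hat\sigma_b^2\le\sigma_b^2-2\epsilon$. Using Step 2 for $s<\eta$ and the definition of $R_n(\eta)$ for $s\ge\eta$,
\begin{align}\label{lower}
0\le Q_n(\sigma_b^2)-Q_n(\hat\sigma_b^2)=\int_{\hat\sigma_b^2}^{\sigma_b^2}\hat T_n(s)\,ds\le4K_n\eta^{1/4}+R_n(\eta)-\kappa.
\end{align}
By Step 1,
\begin{align*}
\limsup_{n\to\infty}P(\hat\sigma_b^2\le\sigma_b^2-2\epsilon)\le\limsup_{n\to\infty}P(K_n\ge\kappa\eta^{-1/4}/8).
\end{align*}
Since $K_n=O_p(1)$, the right side tends to zero as $\eta\downarrow0$. \qed

\begin{myremark}
Step 2 is needed only because the assumptions allow error variances arbitrarily close to zero. If all eigenvalues of the $\bm{\Psi}_i$ are at least some $\lambda>0$, then $\hat d_i\ge\lambda$ and $\hat T_n(s)\le1/\lambda$. In that case, one omits Step 2 and replaces $4K_n\eta^{1/4}$ in (\ref{lower}) by $\eta/\lambda$.
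\end{myremark}

\section*{Appendix B: Insufficiency of the Derivative Condition Alone}

This example supports Remark 2 and is not used in the proofs. Take $p=1$, bounded $x_i$, and $\bm{\Psi}_i=\mathrm{diag}(1,i)$, so that C.2 fails. At any trial value $(\beta_0,\beta_1,s)$, put $t_i=s+\beta_1^2+i$ and $v_i=Y_i-\beta_0-\beta_1W_i$. The score of \citet{berg} is $S=\frac12\ave\{v_i^2/t_i^2-1/t_i\}$. Its partial derivatives are linear combinations of the averages of $1/t_i^2$, $v_i^2/t_i^3$, $v_i/t_i^2$, and $v_iW_i/t_i^2$. These are $O_p(1)$, because $t_i\ge i$, $E[v_i^2]=O(i)$, and $E[W_i^2]=O(1)$.

Nevertheless, no estimator of $\sigma_b^2$ is consistent, by an argument in the spirit of \citet{kakutani}. Let $P_1$ and $P_2$ be the distributions of the data for $\sigma_b^2=1$ and $\sigma_b^2=2$, with everything else held fixed. A normal integral gives
\begin{align*}
\int\Big(\frac{dP_1}{dP_2}\Big)^2dP_2=\prod_{i=1}^n\{1-(i+2)^{-2}\}^{-1/2}<2.
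\end{align*}
By the Cauchy--Schwarz inequality, $P_1(B)^2\le2P_2(B)$ for every event $B$. If $B$ is the event that a consistent estimator is below $3/2$, then $P_1(B)\to1$ and $P_2(B)\to0$, a contradiction.

\end{document}
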